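# Jamming of an infinite bundle of coupled channels with reversible blockage: a scaling law at large capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N_c$ channels of capacity $N$ that share a Poisson flux of intensity $\lambda N_c$, with a constant transit time $\tau$ and a constant blockage time $\tau_b>2\tau$. We let $N_c\to\infty$ at a large fixed $N$, with $\lambda\tau=N-a(N^2\ln N)^{1/3}$ and $a>0$. We prove that the stationary state concentrates on two phases: a flowing one, with flux $\lambda$ per channel, and a jammed one, with flux $N/\tau_b$. The bundle flows if $a>2^{1/3}$. It jams if $a$ is below an explicit constant, which tends to $2^{1/3}$ as $\tau_b/\tau\to\infty$. Uncoupled channels lose almost no flux at these intensities. Both phases have lifetimes exponential in $N_c$, and we determine the rate for the jam to leading order in $N$.

## I. Introduction

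When a stream of particles is shared by parallel conduits, the failure of one raises the load on the others. If failed conduits are later restored, the system may settle into a working state or a congested one. Filters, membranes and communication networks all pose the question of which state prevails.

Gabrielli, Talbot and Viot [1] modeled a channel that blocks when it holds too many particles. The model was extended to general capacity [2], to cascades in bundles [3], and to Markovian kinetics [4]. Barré, Page, Talbot and Viot [5] studied coupled bundles with constant transit and blockage times, and obtained the stationary state for $N=1$. For larger $N$ their simulations show a sudden fall of the flux, which sharpens as $N_c$ grows. They asked for general relations that describe this transition. We give one for large $N$, in the limit $N_c\to\infty$.

Bistability is well known in Markovian loss networks [6], where metastability has been proved in several cases [7,8]. The usual method compares the large-deviation costs of leaving each attractor [9]. A constant blockage time creates two obstacles to it.

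First, a jammed channel blocks again almost as soon as it reopens, so it remembers its phase. The jam is thus a continuum of nearly periodic states, like those of overloaded deterministic queues [10]. A cheap way out is a slow drift of the phases, which is invisible on bounded time intervals as $N_c\to\infty$.

Second, a cascade blocks nearly all channels together. They also reopen together, and it is not obvious that the jam persists.

We treat the first obstacle by comparison with a processor-sharing network, whose insensitivity is classical [11,12]. We treat the second by showing that the first channels to reopen amplify small differences of phase.

Section II defines the model and states the results. Sections III and IV treat the jammed and flowing phases, and Sec. V deduces the stationary flux. Section VI discusses consequences and limitations. The Appendix proves that a collapse persists.

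## II. Bundle model

### A. Main results

Particles arrive as a Poisson process of intensity $\Lambda=\lambda N_c$. Each enters a uniformly chosen open channel and leaves after a time $\tau$. A channel holding $N$ particles is blocked for a time $\tau_b$, after which it releases them and reopens. When all channels are blocked the bundle is *closed*, and arrivals are lost.

A long enough gap in the arrivals empties the bundle, so there is a unique, ergodic stationary state. Its flux is $J=\Lambda P_o$, where $P_o$ is the probability that the bundle is not closed [5]. Let $x$ be the fraction of open channels and $y=1-x$.

Fix $\beta=\tau_b/\tau>2$ and $a>0$, and take

$$\lambda\tau=N(1-\varepsilon),\qquad \varepsilon=a\left(\frac{\ln N}{N}\right)^{1/3}.\tag{1}$$

With $n_b=\lfloor\beta\rfloor-1$, put

$$K=\frac{(n_b+1)(2n_b+1)}{12n_b^2},\qquad a_-=(3K)^{-1/3},\qquad a_+=2^{1/3}.$$

Then $a_-\to a_+$ as $\beta\to\infty$. For $\beta=4$, the value simulated in [5], $a_-\approx1.09$ and $a_+\approx1.26$.

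**Theorem 1.** *Fix $N\ge N_0(a,\beta)$ and let $N_c\to\infty$. Let $\phi$ be the stationary probability that $x>1-\varepsilon$.*

1. *The stationary probability that $N_c^{-1/8}<x\le1-\varepsilon$ tends to zero, and*
$$J/N_c=\phi\lambda+(1-\phi)N/\tau_b+o(1).$$
2. *If $a>a_+$, then $\phi\to1$ and $J/N_c\to\lambda$.*
3. *If $a<a_-$, then $\phi\to0$ and $J/N_c\to N/\tau_b$.*

Let $T_{\rm jam}$ be the first closing time of an initially empty bundle. For an initially closed bundle whose blockages have independent uniform ages, let $T_{\rm rec}$ be the first time at which it has been open without interruption for a time $\tau_b$.

**Theorem 2.** *Fix $\delta_0>0$ and $N\ge N_0(a,\beta,\delta_0)$. With probability tending to one as $N_c\to\infty$,*

$$\frac{a^3}{6}-\delta_0\le\frac{\ln (T_{\rm jam}/\tau)}{N_c\ln N}\le Ka^3+\delta_0,\qquad \left|\frac{\ln (T_{\rm rec}/\tau)}{N_c\ln N}-\frac13\right|\le\delta_0 .$$

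The scale (1) has a simple heuristic explanation. When a fraction $y$ is blocked, one more blockage has probability about $e^{-N(\varepsilon-y)^2/2}$. Reaching $y=\varepsilon$ therefore costs $e^{-N_cN\varepsilon^3/6}$. Recovery requires nearly all channels to reopen within a time $\varepsilon\tau$, which costs $\varepsilon^{N_c}$. The two costs balance at $a^3=2$.

### B. The channel clock

Write $M=N_c$ and take $N/\lambda$ as the unit of time. The transit time becomes $\rho=1-\varepsilon$ and the blockage time $b=\beta\rho>2$.

We fix a small $\delta\le1/100$, then a large $N$, and then let $M\to\infty$. The abbreviation "whp" means with probability tending to one in this last limit, uniformly in the initial state. Constants $C,c>0$ depend only on $a,\beta,\delta$, and those implicit in $O(\delta)$ only on $a,\beta$. The symbol $\ll$ refers to large $N$. We use the scales

$$\xi=N^{-1/2+\delta}\ll\varepsilon\ll\eta=N^{-1/3+\delta}\ll w=N^{-1/3+2\delta}\ll u=N^{-1/4},$$

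and put $\nu=\lfloor1/\xi\rfloor$ and $\gamma=\min(\beta-2,1)/4$.

Let $MB(I)$ be the number of blockages that begin in the time interval $I$, so that $y(t)=B(t-b,t]$. Define a clock $\sigma$ by

$$d\sigma=\frac{dt}{\max(x,1/M)},\qquad L(t)=\sigma(t)-\sigma(t-\rho).$$

A *period* is a maximal interval during which a given channel is open. Each period receives its own Poisson process $\Pi$, of rate $N$ in clock time. If it began at time $o$, the channel holds the points of the last

$$\ell(t)=\min\{\sigma(t)-\sigma(o),L(t)\}$$

units of clock time. Consecutive periods of one channel are separated by a time $b$. We shall often use three facts:

$$\sum_{\rm periods}(\text{clock length within }I)=M\,|\{t\in I:x(t)>0\}|,\tag{2}$$

$$L(t)\ge\rho+\int_{t-\rho}^ty,\tag{3}$$

$$y(s)\min(s-t+\rho,\;t-s)\le L(t)-\rho\qquad(t-\rho\le s\le t).\tag{4}$$

The last follows from (3), since a channel blocked at $s$ is blocked throughout $[t-\rho,s]$ or throughout $[s,t]$.

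To *restart* at a deterministic time, list the periods then open, followed by the later ones in order of opening. The unread parts of their processes are independent Poisson processes. This remains true under any non-anticipating change of the dynamics.

### C. Typical histories

The following two properties hold whp up to time $M^{16}$.

**(H1)** After a restart at any integer time, all but $M/N$ of the first $M$ processes satisfy

$$\big|\Pi(I)-N|I|\big|\le N^{\delta/2}\big(1+\sqrt{N|I|}\big)\quad\text{for all intervals }I\subset[0,10].\tag{5}$$

**(H2)** Let $G_j(r)=\Pr(\mathrm{Poisson}(Nr)\ge N-j)$. After a restart at $t-\rho$, with $t\in N^{-1}\mathbb Z$ and $t\ge1$,

$$\Big|\sum_{n\le M}\big[\mathbf 1\{\Pi_n[0,r_n]\ge N-j\}-G_j(r_n)\big]\Big|\le M/N$$

for $j\in\{0,\nu\}$ and every nonincreasing sequence $r_n\ge0$.

Poisson tail bounds show that (5) fails with probability below $1/2N$, so (H1) follows from Hoeffding's inequality. For (H2), bracket $G_j(r_n)$ between monotone sequences of multiples of $1/2N$. There are at most $(M+1)^{2N}$ of these, and Hoeffding's inequality applies to each.

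Call a period *regular* on a bounded time interval if it passes the tests (5) made within distance 2 of that interval. All but $CM/N$ of the periods meeting the interval are regular. A regular period has two properties:

* **(R1)** If it is open at $s$ and $L(s+\rho)\ge1+\xi$, it ends by clock time $\sigma(s)+1+\xi$.
* **(R2)** If it ends at $t$, and either $t\ge1$ or it began empty after the start, then $\ell(t)\ge1-\xi$.

The range $[0,10]$ suffices because such a period gains at most $1+\xi$ of clock time in a time $\rho$. By (R1),

$$L(t)\ge1+\xi\ \Longrightarrow\ \min\{x(t-\rho),x(t)\}\le0.6 .\tag{6}$$

Call $t$ *transparent* if $x>0$ on $[t-\rho,t]$ and $L(t)\le1+\eta$. Call $t'\in N^{-1}\mathbb Z$ an *edge* if

$$B(t'-2-\gamma,t']\le w,\qquad B(t',t'+2w]\ge0.9.\tag{7}$$

**Lemma 1.** *Assume (H1) and (H2), and allow $C\eta M$ periods per unit time to disobey the blocking rule.*

*(a) If $x(t_c)\le0.6$ with $t_c\ge2+3\gamma$, and $t\ge t_c+1/2$ is transparent, there is an edge in $[t_c-b-2w,\,t-2]$.*

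*(b) There is no edge $t'\ge b+2+\gamma/2$.*

The proof is in the Appendix. Part (a) uses only (R1), and part (b) uses the blocking rule only up to time $t'+2w$.

For each period, let $\bar S$ be the first $s$ at which $\Pi$ has $N$ points in $(s-1-\eta,s]$. In the absence of transparent times, the clock length $S$ of the period is at most $\bar S$. Considering disjoint intervals of length $1+\eta$ gives

$$\Pr(\bar S>s)\le e^{-\alpha s}\quad(s\ge1+\eta),\qquad\alpha=cN\eta^2.\tag{8}$$

By the exponential Markov inequality, a given run of $M$ consecutive periods violates the following condition with probability at most $N^{-M}$.

**(H3)** Every run of $M$ consecutive periods has $\sum\bar S\,\mathbf 1\{\bar S>1+\eta\}\le\delta M$.

Suppose that (H3) holds and no time is transparent. An uninterrupted open stretch of the bundle involves at most $M$ consecutive periods in its first $b$ units of time. By (2), it lasts less than $3/2$. An interval of length $b$ then meets at most $M$ periods, all among $2M$ consecutive ones. Using (2) again,

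$$\text{the bundle is closed for a time at least }1/2\text{ in each interval of length }b.\tag{9}$$

## III. Jammed phase

### A. Blocks and a reference model

A closed bundle is described by the ages $\omega\in\Omega=[0,b)^M$ of its blockages. Let $\pi$ be the uniform law on $\Omega$.

A *block* runs until the total closed time reaches an independent variable, uniform on $[b,b+1]$. Every channel reopens and blocks again during a block. The block is *good* if it has no transparent time and lasts at most $D=b\lceil2b+2\rceil$. It then has at most $CM$ periods. Let $P$ be the transition kernel on $\Omega$ restricted to good blocks.

Given $\omega$, a block history is specified by its duration and its labeled blockage times $t_n$. These determine $x$, $\sigma$ and the clock lengths $S_n$. With them fixed, the likelihood of the arrivals factorizes over the periods. The history therefore has density

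$$\mathbf 1\{\text{closed time}\in[b,b+1]\}\ \prod_n\frac{f_n}{x(t_n-)}.\tag{10}$$

Here $f_n$ is the density at $S_n$ of the clock length of an isolated period driven by the given clock.

Call a period *long* if it lasts more than $\rho$. No particle leaves during a period that is not long, so then

$$f_n=g(S_n),\qquad g(S)=\frac{N^NS^{N-1}e^{-NS}}{(N-1)!}.$$

A long period of a good block has $S_n>1+\eta$ and

$$g(S_n)e^{-2NS_n}\le f_n\le Ne^{-\alpha S_n}.\tag{11}$$

The upper bound follows from (8). For the lower bound, require that no particle arrive before the last transit time. This gives $f_n\ge g(S_n)(\rho/S_n)^{N-1}$.

In the *reference model* with density $\tilde g$, the $S_n$ are independent with density $\tilde g$. Its block kernel $Q_{\tilde g}$ is given by (10) with $f_n=\tilde g(S_n)$. We write $Q=Q_g$. For this model $S\le\bar S$ always, so (H3) implies (9).

The next lemma is a form of the classical reversibility of processor sharing [11,12].

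**Lemma 2.** *Started from $\pi$, a block of the reference model is invariant in law under time reversal, which replaces each age $\omega_i$ by $b-\omega_i$. The same holds if the closed time is uniform on $[0,b+1]$.*

*Proof.* Take as coordinates the duration and the starting times of all blockages, including the initial ones. Reversal has unit Jacobian and preserves the $S_n$ and the closed time. It exchanges blockages and reopenings. Since $x$ begins and ends at zero, its upward and downward steps pair off level by level. The product of the denominators in (10) is thus preserved. ∎

In particular $\pi$ is invariant. Kernels will act on densities in $L^p(\pi)$, with $p=1/\delta$. Suppose that a set $A$ of histories has probability at most $s$ given any initial state, or at most $s$ given any final state. Interpolation between $L^1$ and $L^\infty$ gives

$$\|Q_{\tilde g}\mathbf 1_A\|_p\le s^{1/p}.\tag{12}$$

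### B. Relaxation of the reference model

**Lemma 3.** *On mean-zero functions, $\|Q\|_2\le1-cM^{-11}$.*

*Proof.* We use the overlap of neighboring transition laws, as in the theory of random walks on convex bodies [13].

Change one initial age by at most $M^{-5}$, keeping the duration and all later blockage times. The final state is unchanged. Whp three things hold: no blockage lies within $M^{-5}$ of the affected reopening, the first $M$ lengths exceed $M^{-2}$, and the closed time is not within $M^{-5}$ of its limits. The new history is then admissible, with the same denominators in (10). At most $M$ lengths change, each by at most $M^{-4}$, so the density changes by a factor $1+O(N/M)$. Hence $Q(\omega,\cdot)$ and $Q(\omega',\cdot)$ share a mass at least $1/2$.

For a function $f$, let $F(\omega)$ and $e(\omega)$ be its mean and variance under $Q(\omega,\cdot)$. The overlap gives

$$(F(\omega)-F(\omega'))^2\le4(e(\omega)+e(\omega')).$$

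Apply the Efron–Stein inequality to $F$, and divide each coordinate change into $\lceil bM^5\rceil$ equal steps. The intermediate points have density at most 2. We obtain

$$\operatorname{Var}F\le CM^{11}\int e\,d\pi=CM^{11}\big(\|f\|_2^2-\|F\|_2^2\big).\qquad∎$$

Let $\zeta_0$ be the largest power of 2 not exceeding $M^{-1/8}$, and let $x^*$ be the maximum of $x$ over a block. The next lemma says that a history with many open channels is atypical in at least one direction of time.

**Lemma 4.** *Let $\tilde g\ge g/2$ and $\zeta\ge\zeta_0$. Then*

$$\|Q_{\tilde g}\mathbf 1\{x^*>\zeta,\ \text{duration}\le D\}\|_p\le e^{-cM\zeta^4/N}.$$

*Proof.* Let period $n$ begin at clock time $\sigma_n$, and put

$$\chi_n=\mathbf 1\{S_n>1\}-\Pr(S>1),\qquad H(s)=\sum_n\chi_n\mathbf 1\{\sigma_n+S_n>s\}.$$

Read forward, $H(s)$ is a martingale with bounded increments plus $\sum_n\psi(s-\sigma_n)$, where $\psi(r)=\mathbb E[\chi\mathbf 1\{S>r\}]$. We have $\psi\ge0$ everywhere. By the central limit theorem for $g$, also $\psi(r)\ge c$ for $|r-1|\le N^{-1/2}$.

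By (2), at most $\zeta M/2$ periods have $S_n>2D/\zeta$. So if $x^*>\zeta$, at least $\zeta M/2$ of the $\sigma_n$ lie in an interval of length $2D/\zeta$. Some $s\in N^{-1/2}\mathbb Z\cap[0,DM+2]$ then has

$$\sum_n\psi(s-\sigma_n)\ge2\kappa M,\qquad\kappa=c\zeta^2N^{-1/2}.$$

By Azuma's inequality, the event $\{x^*>\zeta,\ \max_s H\le\kappa M\}$ has probability at most $CM\sqrt N e^{-c\kappa^2M}$ given the initial state.

Read backward, each $H(s)$ is a partial sum of independent centered variables, by Lemma 2. The event $\{\max_sH>\kappa M\}$ thus has probability at most $e^{-c\kappa^2M}$ given the final state. Apply (12) to both events. ∎

### C. Comparison with the bundle

Call a good block *quiet* if $x^*\le\zeta_0$, no period is long, and $|\sum(S_n-1)|\le\zeta_0M$. The kernels $P$ and $Q$ have the same restriction $P_q$ to quiet blocks.

**Lemma 5.** $\|P-P_q\|_p+\|Q-P_q\|_p\le e^{-M^{1/9}}$.

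*Proof.* If $x^*\le\zeta$, a long period has $S\ge\rho/\zeta$. By (11), every factor $f_n$ of a good block is then at most

$$g(S_n)+Ne^{-\alpha S_n}\mathbf 1\{S_n\ge\rho/\zeta\}.$$

This function has integral $1+m_\zeta$, with $m_\zeta\le Ne^{-\alpha/2\zeta}$. Let $g_\zeta$ be its normalization. On good histories with $x^*\le\zeta$,

$$P\le e^{CMm_\zeta}Q_{g_\zeta}.\tag{13}$$

Uniformly in $\zeta\le1$ we have $m_\zeta\ll\zeta^4/N$. By Lemma 4, the histories with $\zeta/2<x^*\le\zeta$ contribute at most $e^{-cM\zeta^4/N}$ to the norm. We sum this over dyadic $\zeta\ge2\zeta_0$. Lemma 4 applies to $Q$ directly.

The remaining histories are handled by (12):

* If $x^*\le\zeta_0$ and a period is long, some $S_n\ge\rho/\zeta_0$. This has probability at most $CMe^{-1/\zeta_0}$ under $Q$ or $Q_{g_{\zeta_0}}$, and the prefactor in (13) is below 2.
* The condition on $\sum(S_n-1)$ fails with $Q$-probability at most $2e^{-c\zeta_0^2M}$.
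* The duration exceeds $D$ with $Q$-probability at most $CMN^{-M}$, by (9). ∎

Let $F_i$ be the subprobability density after $i$ good blocks, starting from a point $\omega$. Each factor of (10) is at most $NM$, so $F_1\le M^{CM}$.

Take $m=M^{12}$. By Lemma 3, interpolation and Lemma 5, $P^m$ is within $1/M$ of the projection on constants in $L^p$. Hence $\|F_{i+m}\|_p\le1+\|F_i\|_p/M$. Iterating gives

$$\|F_i\|_p\le3,\qquad\Big\|F_i-\int F_i\,d\pi\Big\|_p\le6/M\qquad(i\ge i_0=M^{14}).\tag{14}$$

Starting from $\pi$, the first bound holds for all $i$.

### D. Lifetime of the jam

Let $\mathcal J\subset\Omega$ be the set of states from which the first $i_0$ blocks are good with probability at least $1/2$.

We also define a set $Z\subset\Omega$ of synchronized states, in terms of the times remaining before reopening. Put $w_0=\varepsilon N^{-\delta}$.

* The first $\lfloor uM\rfloor$ channels, the *stragglers*, have remaining times in $(3u,4u)$.
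* The others have remaining times in $(0,w_0)$. For every $s\in[w_0/N,w_0]$, the number of these below $s$ lies between $sM/2w_0$ and $2sM/w_0$.

The law of large numbers gives $\pi(Z)\ge\frac12(w_0/b)^M$.

**Proposition 6.** *Start from $\omega\in\mathcal J$ and put $i_J=\lfloor N^{(1/3-5\delta)M}\rfloor$.*

*(a) The first $i_J$ blocks are good with probability at least $1/3$. Starting from $\pi$, they are good whp. Among those preceding the first failure, the expected number that are not quiet is $o(i_J)$.*

*(b) With probability at least $N^{-(1/3+2\delta)M}$, the first $2i_0$ blocks are good and end in $Z$.*

*Proof of (a).* We bound the probability that one block started from $\pi$ is not good. On (H3), such a block has a first transparent time $t\le D$. Put $z=t-\rho$.

By (4), all but $4N^{-\delta}M$ channels are open throughout $[z+w,t-w]$. By (H3), all but $\delta M$ of these periods have lasted at most $1+\eta$. So $(1-2\delta)M$ channels reopened in $[z-2w,z+w]$.

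At every closed time in $[t-b,t]$, the state therefore lies in the set $\Xi$ where $(1-2\delta)M$ ages fall in an interval of length $3w$. This set has measure $\pi(\Xi)\le C^Mw^{(1-2\delta)M-1}$.

If $t<b$, the initial state is in $\Xi$. Otherwise the bundle spends a time at least $1/2$ in $\Xi$, by (9). By (13) with $\zeta=1$ and the last statement of Lemma 2, the expected time so spent is at most $(b+1)e^M\pi(\Xi)$. The failure probability is therefore at most $N^{-(1/3-3\delta)M}$.

By (14) and Hölder's inequality, each block after the $i_0$-th is the first to fail with probability at most $N^{-(1/3-4\delta)M}$. From $\pi$ this holds for every block. A union bound proves the claims on good blocks, and Lemma 5 gives the claim on quiet ones.

*Proof of (b).* Run the reference model $Q$ for $i_0$ blocks from the uniform law on the reversal of $Z$. The stragglers were blocked during $(-4u,-3u)$, and the others during $(-w_0,0)$.

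*Whp all these blocks are good.* Regular periods of the reference model always satisfy (R1). Until the first transparent time they are not long, so they obey the true blocking rule. Since $x\le u$ before time $b-w_0$, the regular stragglers block again during $(b-4u,b-u]$.

An edge $t'\le b+2+\gamma/2$ must have $t'\in[-2w-w_0,0]$ or $t'\ge b-w_0-2w$. In both cases the stragglers violate the first condition in (7). Lemma 1, with $t_c=b-5u$, now excludes a first transparent time. Property (9) bounds the durations.

*Whp the long periods have total clock length at most $M/2N$.* By (8) and the exponential Markov inequality, whp every block has no $S_n\ge\rho/\zeta_0$ and satisfies

$$\sum S_n\mathbf 1\{S_n\ge\max(1+\eta,\rho/\zeta)\}\le M\zeta^4N^{-5}$$

for all dyadic $\zeta\in[\zeta_0,1]$. The total length is then at most $16MN^{-5}W$, where $W$ is the sum over blocks of $(x^*)^4\mathbf 1\{x^*>\zeta_0\}$.

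Restrict $Q$ to durations at most $D$, and weight it by $\exp[c'M(x^*)^4\mathbf 1\{x^*>\zeta_0\}/N]$. For small $c'$, Lemma 4 shows that the resulting kernel has norm at most $1+e^{-M^{1/9}}$. The initial density is at most $N^M$. Hence the expectation of $e^{c'MW/N}$, restricted to these durations, is at most $2N^M$. So $W\le N^2$ whp, which proves the claim.

Let $A$ be the event that both claims hold. It is invariant under reversal. By (11), on $A$ the true density of the history is at least $e^{-M}$ times the reference density. Lemma 2 gives

$$\int_ZF_{2i_0}\,d\pi\ge e^{-M}\pi(Z)\,\mathbb E\big[\mathbf 1_AF_{i_0}(\omega^*)\big],$$

where $\omega^*$ is the reversed final state of the reference run. By Lemma 3, its density tends to 1 in $L^2$. By (14), the expectation is at least $1/2-o(1)$. The bound on $\pi(Z)$ completes the proof. ∎

## IV. Flowing phase

### A. Stability

**Lemma 7.** *There is $t_F=N^{(a^3/6-O(\delta))M}$ such that, from any state, the following holds whp. If $y\le\delta\varepsilon$ throughout $[t_*-1,t_*]$ for some $t_*\ge1$, then $y<\varepsilon$ throughout $[t_*,t_F]$.*

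*Proof.* Suppose that $y$ first reaches $(1-\delta)\varepsilon$ at a time $t>t_*$. If $y\le\bar y\le\varepsilon$ during the transit time preceding a blockage, then $1-L\ge\varepsilon-\bar y$ at that blockage. Give it the cost $N(1-L)^2/2$.

Put $T=(b+1)\lceil\delta^{-3}\rceil$ and $s=\max(t_*,t-T)$. We claim that the blockages in $(s,t]$ cost at least $(1/6-\delta)MN\varepsilon^3$ in total.

Each costs at least $N\delta^2\varepsilon^2/2$, so the claim holds if $B(s,t]\ge\varepsilon/\delta^2$. Otherwise, either $s=t_*$ or some subinterval of length $b+1$ has $B\le\delta\varepsilon$. In both cases, some time in $[s,t]$ is preceded by a unit interval on which $y\le\delta\varepsilon$. After that time, the blockage that first raises $My$ to $k>\delta\varepsilon M$ costs at least $N(\varepsilon-k/M)^2/2$. Summing over $k$ proves the claim.

Restart at a point of $N^{-1}\mathbb Z\cap[s-1,s-\rho]$. The blockages just counted belong to distinct periods among the first $CM$, and occur within clock time $2(T+1)$.

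Let $r_n$ be the length of the shortest interval in that range containing $N$ points of $\Pi_n$. Put $Y_n=N(1-\max(r_n,1/2))_+^2/2$. This bounds the cost of period $n$. Chernoff's bound gives $\Pr(Y_n\ge v)\le CNe^{-v}$, so the independent variables $(Y_n-2\ln N)_+$ are dominated by unit exponentials.

Their sum must exceed $(1/6-O(\delta))MN\varepsilon^3$. The exponential moment of order $1-\delta$ bounds this probability by

$$\delta^{-CM}N^{-(a^3/6-O(\delta))M}.$$

A union bound over the $Nt_F$ restart times finishes the proof. ∎

Put $T_0=2b+3$ and $T_1=T_0+2b+7$. Let $\mathcal F$ be the set of states from which $y<\varepsilon$ throughout $[T_1,t_F]$ with probability at least $1/2$.

**Lemma 8.** *From the empty state, and from every state in $Z$, whp $y\le C/N$ on $[1,2]$. In particular, these states belong to $\mathcal F$.*

*Proof.* Start from the empty state. As long as only irregular periods have ended, $\ell\le\rho+C/N<1-\xi$. By (R2), no regular period can be the first to end.

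Now start from $Z$. By (2) and (R2), at most $(2s+1/N)M$ periods end by time $s\le w_0$. Hence $x(s)\ge s/4w_0$ on $[10w_0/N,w_0]$. Periods that begin after $10w_0/N$ thus gain at most $4w_0\ln N\ll\varepsilon$ of clock time before $w_0$.

Set aside the $CM/N$ periods that are irregular or begin earlier. As long as no other period has ended, $y\le u+C/N$ on $[w_0,4u]$ and $y\le C/N$ afterward. The other periods then have

$$\ell\le\rho+4w_0\ln N+Cu^2+C/N<1-\xi .$$

By (R2), none of them ends before time 2. ∎

### B. Routes to the jam

**Proposition 9.** *The probability of reaching $\mathcal J$ by time $T_1$ is*

*(a) at least $N^{-(Ka^3+O(\delta))M}$ from every state;*

*(b) at least $N^{-O(\delta)M}$ from every state outside $\mathcal F$.*

*Proof.* We send an extra Poisson flux into $O(\varepsilon M)$ periods. An extra rate $N\varphi$ costs at most $N\varphi^2/2$ of relative entropy per channel and unit time, because the original rate is at least $N$. If the total cost is $\mathcal H$, an event of modified probability $q$ has true probability at least $e^{-(\mathcal H+\ln2)/q}$.

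It suffices to produce a time $t_c\in[T_0,T_0+b+6]$ with $x(t_c)\le0.6$, and to stop the extra flux then. Indeed, Lemma 1 allows the modified periods to be treated as exceptions. It shows that whp no time in $[t_c+1/2,M^{15}]$ is transparent. Restart at $T_1-b$. By (H3) and (9), whp the bundle closes before $T_1$ and the next $i_0$ blocks are good. By the Markov property, the state at that closing time is whp in $\mathcal J$.

(a) Let $s_j=T_0+j\rho$ and $\varepsilon'=(1+\delta)\varepsilon$. For $0\le j<n_b$, choose $\lceil\varepsilon'M/n_b\rceil$ channels open at $s_j$. Give them the extra rate $N\varepsilon'(1-j/n_b)$ until $s_{j+1}$, or until they block.

Since $(n_b+1)\rho\le b$, a channel blocked after $s_0$ stays blocked until $s_{n_b+1}$. By induction and (3),

$$L(s_{j+1})\ge\rho(1+j\varepsilon'/n_b-C/N).$$

The mean number of particles offered to a chosen channel during $(s_j,s_{j+1}]$ is thus at least $N(1+\delta\varepsilon/2)$. Since $\xi\ll\varepsilon$, all but $CM/N$ of these channels block, which continues the induction.

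Finally $L(s_{n_b+1})\ge1+\xi$, and (6) provides $t_c$. Up to rounding, the cost is at most

$$\frac{MN\varepsilon'^3}{2n_b}\sum_{j=0}^{n_b-1}(1-j/n_b)^2=(1+\delta)^3Ka^3M\ln N .$$

(b) If $L<1-\xi$ throughout $I=[T_0+3,T_0+b+4]$, then (R2) gives $y\le C/N$ on the last unit interval of $I$. By Lemma 7, this event has probability below $3/4$ from a state outside $\mathcal F$. So with probability at least $1/4$ there is a first $t\in I$ with $L(t)\ge1-\xi$.

If $x\le0.6$ has already occurred in $[T_0,t]$, we are done. Otherwise (6) gives $L<1+\xi$ on $[T_0+1,t]$, and (4) gives $y\le5\varepsilon$ on $[T_0+1,t-1/2]$. It follows that $L'\ge-6\varepsilon$ on $[t,t+\delta]$.

Choose $\lceil2\varepsilon M\rceil$ channels open throughout $[t-\rho,t]$, and give them the extra rate $8N\varepsilon$ for a time $\delta$. All but $CM/N$ of them block by $t+\delta$. Then $L(t+\delta+\rho)\ge1+\xi$ by (3), and (6) applies. The cost is $O(\delta)M\ln N$. ∎

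## V. Stationary flux

Propositions 9(b) and 6(b), together with Lemma 8, show that from any state

$$\Pr(\text{reach }\mathcal F\text{ by time }M^{15})\ge N^{-(1/3+O(\delta))M}.\tag{15}$$

*Proof of Theorem 2.* The upper bounds follow by repeating the attempts in Proposition 9(a) and in (15). The lower bound on $T_{\rm jam}$ follows from Lemmas 7 and 8.

From $\pi$, whp the first $i_J$ blocks are good and (H3) holds throughout them. No open stretch then lasts as long as $b$. This gives the lower bound on $T_{\rm rec}$. ∎

*Proof of Theorem 1.* We divide time into consecutive trials of two kinds.

* A *flow trial* waits at most $M^{15}$ to reach $\mathcal F$. If it succeeds, it waits a further $T_1$ and then continues while $y<\varepsilon$, for at most $t_F$. This last stretch is its useful time.
* A *jam trial* waits at most $T_1$ to reach $\mathcal J$. If it succeeds, it runs at most $i_J$ blocks, stopping as soon as one is known not to be good. Its useful time is the time spent in quiet blocks.

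For fixed $M$ the trials have bounded lengths. Suppose that, given the past, the expected remaining time of a trial is $o(1)$ times its expected useful time. The martingale law of large numbers then shows that useful time has long-run fraction $1-o(1)$. By ergodicity, long-run fractions are stationary probabilities.

If $a>a_+$, use flow trials. By (15), the expected useful time is at least $N^{(a^3/6-1/3-O(\delta))M}$. For small $\delta$ this is exponentially large, while the remaining time is polynomial in $M$. Hence $\phi\to1$.

If $a<a_-$, use jam trials. Let $q$ be the success probability. By Proposition 6(a), the expected useful time is at least $cq\,i_J$, and the expected remaining time is at most $C+o(q\,i_J)$. By Proposition 9(a),

$$q\,i_J\ge N^{(1/3-Ka^3-O(\delta))M}\to\infty .$$

Hence $\phi\to0$.

For general $a$, use a flow trial when the current state is in $\mathcal F$, and a jam trial otherwise. Proposition 9(b) gives $q\,i_J\to\infty$ in the second case. So almost all time is spent either with $y<\varepsilon$ or in quiet blocks, where $x\le M^{-1/8}$.

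It remains to compute the flux. Consider a run of consecutive quiet blocks, of total duration $t$. Since $y\ge1-\zeta_0$, it contains $M[t/b+O(\zeta_0t+1)]$ blockages. By (2) and the definition of quiet, the bundle is open during the run for a time $t/b+O(\zeta_0t+1)$.

Each run ends at a non-quiet block or at the end of a trial, so there are $o(1)$ runs per unit time. Therefore

$$P_o=\phi+(1-\phi)/b+o(1).$$

Multiplying by $\lambda$ and using $\lambda/b=N/\tau_b$ gives the stated flux. ∎

## VI. Discussion

In the range (1), an infinite bundle with a large fixed capacity loses a factor close to $\tau_b/\tau$ in throughput between two intensities whose ratio tends to one as $N$ grows. The fall occurs at a distance of order $(N^2\ln N)^{1/3}$ below the nominal limit $\lambda\tau=N$.

This loss is caused by the coupling. An uncoupled channel blocks only when an arrival is preceded by $N-1$ others within a time $\tau$. Under (1), it is blocked for a fraction at most $2\beta Ne^{-N\varepsilon^2/2}$ of the time. For $0<a<a_-$, coupling therefore divides the flux by nearly $\tau_b/\tau$.

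Theorem 2 also shows that the transition is hard to observe. An initially empty bundle stays open for a time exponential in $N_c$ at every fixed $a>0$, even when its stationary state is jammed.

Several questions remain. We have not determined which phase prevails for $a_-\le a\le a_+$, nor shown that there is a single critical intensity in that interval. The capacity $N_0$ is large and not explicit, so the theorems do not cover the small capacities simulated in [5]. Intensities outside (1), and blockage times $\tau_b\le2\tau$, are not treated.

## Appendix: Persistence of a collapse

We prove Lemma 1. Here "period" means a regular period that obeys the blocking rule. The others change each count by at most $C\eta M$.

### 1. A transparent time requires an edge

Put $z=t-\rho$, and let $t_0$ be the supremum of the times $s\le z+\rho/2$ with $x(s)\le0.6$. Then $t_0\ge t_c$ and $y(t_0-)\ge0.4$. By (4), $t_0\le z+5\eta$, so also $x(t_0)>0.6$.

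Suppose that $t_0<z-5\eta$. If $L(t_0+\rho)\ge1+\xi$, then (R1) gives $y\ge1/2$ on $[t_0+\rho,t_0+b]$. The definition of $t_0$ forces $t_0+\rho>z+\rho/2$, so this interval contains $[t-5\eta,t]$. That contradicts (3). Hence $L(t_0+\rho)<1+\xi$, and we replace $z$ by $t_0$. In either case,

$$|z-t_0|\le5\eta,\qquad\int_z^{z+\rho}y\le L(z+\rho)-\rho\le2\eta.\tag{A1}$$

By (4), $y(z+\gamma)\le C\eta$. Almost all channels blocked just before $t_0$ have thus reopened by $z+\gamma$. It follows that $y\ge1/3$ on $[z+\gamma-b,t_0)$.

Take $s\in[z-2-2\gamma,\,z-20\eta]$ and put $d=\sigma(z)-\sigma(s)\ge20\eta$. Since $b\ge2+3\gamma$, (3) gives $L(s+\rho)\ge\rho+5\eta$. By (R1), every period open at $s$ ends by time $z+(1+\xi-d)_+$. Its channel then stays blocked until at least $s+b$.

* If $d\ge1$, that channel is blocked at $z+\gamma/2$. By (4), there are at most $C\eta M$ such periods, for all such $s$ together.
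* If $d\le1$, it is blocked during the last $d/2$ units of $[z,z+\rho]$. By (A1), $x(s)\le C\eta/d$.

The real time needed for $d$ to fall from 1 to 0 is therefore at most

$$20\eta+\int_{20\eta}^1\frac{C\eta}{r}\,dr\le w/2 .$$

So at most $C\eta M$ periods meet $[z-2-2\gamma,\,z-w/2]$. On the other hand, (4) gives $y(z+w/2)\le4N^{-\delta}$.

Reopenings are blockages shifted by $b$. The last point of $N^{-1}\mathbb Z$ not exceeding $z-b-w/2$ is thus an edge. This proves (a).

### 2. An edge requires a very sharp reopening

We first record a property of Poisson tails:

$$G_\nu(r)\le CG_0(r)+1/N.\tag{A2}$$

For $r\le1-\xi$ this is Chernoff's bound. For $r\ge1-\xi$ and $N-\nu\le k<N$, the ratio of the Poisson masses at $k+\nu$ and $k$ is at least $[(1-\xi)/(1+\xi)]^\nu\ge c$.

Suppose that $t'\ge b+2+\gamma/2$ is an edge. Let $t_1<t_2\le t'+2w$ be the times at which the number of periods ended since $t'$ reaches $uM$ and $0.4M$.

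By (2) and (R2), at most $3wM$ periods both begin and end in $(t',t'+2w]$. Hence $x\ge0.4$ on $[t',t_2]$, and $\sigma(t_2)-\sigma(t')\le5w$.

For $t\in[t',t_1]$ we have $x(t-\rho)-x(t)\le B(t-\rho,t]\le2u$. Writing $L_0=L(t')$, we get

$$L'(t)\le Cu,\qquad L(t)\le L_0+Cuw,\qquad uw\ll\nu/N.\tag{A3}$$

Let $s$ be the later of $t'-\rho$ and the time at which the clock reads $\sigma(t')-1-\xi$. By (R2), the periods ending in $(t',t_2]$ began by clock time $\sigma(s)+6w$. Thus

$$x\ge0.4\ \text{ at clock time }\ \sigma(s)+6w.\tag{A4}$$

**Claim.** *There is $v\in[2w,Cw/u]$ such that $x(s)\le v$, and $x$ reaches $N^\delta v$ within a time $\vartheta\ll\nu/N$ after $s$.*

*Case $L_0\ge1+\xi$.* By (5), all periods open at $s$ end by $t'$. So (7) gives $x(s)\le v:=2w$. By (A4), $\vartheta\le6wN^\delta v\ll\nu/N$.

*Case $L_0<1+\xi$.* Now $s=t'-\rho$, and we restart there. Put $G=G_0(L_0)$. A period open at $s$ with $\Pi[0,L_0]\ge N$ ends by $t'$. By (H2) and (7),

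$$x(s)\le v:=2w/G .$$

Consider a period ending at $t\in(t',t_1]$. By (R2), $L(t)\ge1-\xi$. Its last $N$ points lie in a window of length at most $L_0+Cuw$. This window starts at most

$$\sigma(t-\rho)-\sigma(s)=\sigma(t)-\sigma(t')+L_0-L(t)\le6w$$

after the origin of its restarted process. Apply (5) to the two ends of the window. Since $Nuw+N^{\delta/2}\sqrt{Nw}\ll\nu$, we obtain $\Pi[0,L_0]\ge N-\nu$.

All these periods began by the time $s'\in(s,t')$ defined by $\sigma(s')=\sigma(t_1)-1+2\xi$. Let $XM$ be the number of periods meeting $[s,s']$. By (H2) and (A2),

$$u\le CXG+2/N .$$

Hence $G\ge cu$, so $v\le Cw/u$. Moreover

$$x(s')\ge X-w\ge c(u/w)v\ge N^\delta v .$$

To bound $\vartheta$, observe that $L'(t)\le-1/(2N^\delta v)$ whenever $t\in[t',t_1]$ and $x(t-\rho)<N^\delta v$. Since $L(t_1)\ge1-\xi$, (A3) limits the total duration of such times to $6\xi N^\delta v$. Finally,

$$\sigma(s')-\sigma(t_1-\rho)=L(t_1)-1+2\xi\le4\xi .$$

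Therefore $\vartheta\le10\xi N^\delta v\le CN^{-7/12+4\delta}\ll\nu/N$. This proves the claim.

### 3. Such a reopening is impossible

Put $r=s-b>1+\gamma/2$. A period beginning in $(s-1,s]$ is either open at $s$ or has ended in that interval. Shifting (7), the claim and (A4) back by $b$ gives

$$B(r-1,r]\le2v,\qquad B(r,r+\vartheta]\ge(N^\delta-1)v,\qquad B(r,r+6w]\ge0.39.\tag{A5}$$

Let $r_0$ be the last point of $N^{-1}\mathbb Z$ not exceeding $r$. Apply (H2) at $r_0$. For each period, take the interval of clock time from the later of its opening and $r_0-\rho$, up to $r_0$.

A period with at least $N$ points in that interval ended in $(r-1,r]$. By (A2) and (A5), at most $CvM$ open channels therefore hold $N-\nu$ or more particles at $r_0$.

By (2), (R2) and the last bound in (A5), at least $0.38M$ channels are open at $r_0$. So $x\ge1/3$ until $(N^\delta-1)vM$ further blockages have occurred. This takes a clock time at most $3(\vartheta+1/N)\ll\nu/N$.

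By (5), each period receives fewer than $\nu$ particles in that time. Hence at most $CvM$ periods can end. This is impossible once $N^\delta>C+1$, and (b) follows. ∎
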